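# MULTICOMPOSITE MAJORIZATION-MINIMIZATION ON SEPARABLE DATA: CONVERGENCE TO EQUAL MARGINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, He, and Pang train deep networks with piecewise affine activations by applying a majorization-minimization (MM) algorithm to an $\ell_1$-penalized formulation. They prove that its accumulation points are directional stationary. We ask what the algorithm computes when there is no accumulation point, as happens when the logistic loss is driven to zero. Take a ReLU network of any depth and sufficiently large finite width, Gaussian initial weights, and distinct inputs with arbitrary labels $\pm1$. We prove that, with high probability, the training outputs at iteration $\nu$, divided by $\log\nu$, converge to the labels. Thus all samples attain asymptotically the same margin, for every positive penalty parameter. For arbitrary widths, once the loss is small enough, the normalized iterates converge to an asymptotic stationary point of a margin measured against the size of the outputs rather than the weights. For deep linear networks the limit solves an affine-invariant quadratic program, and its Euclidean margin can be an arbitrarily small fraction of the optimum.

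**Key words.** deep neural network, majorization-minimization, exact penalization, implicit bias, directional stationarity, semialgebraic geometry

**AMS subject classifications.** 90C26, 49J52, 68T07

## 1. Introduction.

One way to cope with the nested nonsmoothness of a deep network is to treat its activations as variables and penalize the equations that define them. Consider data $(x^s,y_s)\in\mathbb R^{N_0}\times\{\pm1\}$, $s=1,\dots,S$, and a network with $L\ge2$ layers of widths $N_1,\dots,N_L$, where $N_L=1$. Put $N=\sum_{\ell\ge1}N_\ell$. The parameter is $\theta=(W^\ell,w^\ell)_{\ell=1}^L$, and the full variable is $z=(\theta,u)$. With $u^{s;0}=x^s$ and $i=(s,\ell,j)$, let

$$v_i(z)=W^\ell_ju^{s;\ell-1}+w_j^\ell,\qquad r_i(z)=u_j^{s;\ell}-\sigma_\ell(v_i(z)).$$

Throughout, each $\sigma_\ell$ is continuous and piecewise affine, $\sigma_L$ is the identity, and $\sigma_{L-1}$ is positively homogeneous (for example, a ReLU). The *forward pass* $z(\theta)$ is the unique point with parameter $\theta$ and $r=0$. Its vector of outputs is $f(\theta)\in\mathbb R^S$. For the logistic loss, the penalized problem of Cui, He, and Pang [5] is, up to a factor $1/S$,

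$$\underset{z}{\text{minimize}}\ \ F(u^L)+\rho\|r(z)\|_1,\qquad F(f)=\sum_{s=1}^S\log\big(1+\exp(-y_sf_s)\big),\tag{1.1}$$

where $u^L=(u^{s;L})_s$.

The MM algorithm of [5] has d(irectional)-stationary accumulation points, and the accompanying exact penalty theorem applies to bounded ones. Later work [11, 14] enforces boundedness by regularization. But if the algorithm drives (1.1) to zero, its iterates must escape to infinity, and these results say nothing about the classifier it produces.

For gradient methods, the corresponding question is that of *implicit bias*, and the usual answer is a margin normalized by the weights. Linear models reach the maximum Euclidean margin [18]. Homogeneous networks approach KKT points of a weight-norm margin problem [15], and their gradient flow converges in direction [10]. There are extensions to nonsmooth stochastic iterations [16], nearly homogeneous networks [2], and other norms on the weights [7]. For ReLU networks the KKT points need not be even locally optimal [19]. Global optimality is proved in [3] for two layers of infinite width, under convergence assumptions. The result closest to ours is due to Kerekes, Mészáros, and Huszár [12, Theorem 4]. They show that under natural gradient flow the outputs grow in the direction of the labels, *assuming* that the Jacobian of the outputs keeps full rank along the trajectory.

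We show that the MM algorithm is governed by the *relative margin*

$$\Gamma(\theta)=\frac{\min_s y_sf_s(\theta)}{\big(\|f(\theta)\|^2+(w^L)^2\big)^{1/2}}.\tag{1.2}$$

The name is borrowed from [17], where related criteria are proposed for linear classifiers. We have $\Gamma\le S^{-1/2}$, with equality exactly when $w^L=0$ and $f$ is a positive multiple of $y$. Our three main results hold for all positive values of the algorithm's parameters.

1. Once the loss is below a fixed negative power of the size of the iterate, and the constraint violation is correspondingly small, the whole sequence $z^\nu/\log\nu$ converges. The limit is asymptotically d-stationary for $\Gamma$ (Theorem 3.1).
2. For wide ReLU networks with Gaussian initial weights, this condition is met with high probability, and the limit is *globally* optimal: $f(\theta^\nu)/\log\nu\to y$ (Theorem 4.1 and Corollary 4.2). The width is finite, the depth is arbitrary, and nothing is assumed about the trajectory.
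3. For linear networks, the limit is the solution of an explicit quadratic program (Proposition 2.3).

The source of this behavior is that the proximal term of the algorithm also charges for moving the outputs, and the outputs eventually dwarf the other variables. Following the strategy of [15], we show that a smoothed version of $\Gamma$ is almost monotone. As in [10], a Łojasiewicz-type inequality then gives convergence. Global optimality comes from a gap argument. The possible limits of $\Gamma$ lie in a finite set that does not depend on the widths, and an initial phase of training carries a wide network above every suboptimal element of this set.

Norms are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. We write $U^\ell$ and $V^\ell$ for the $N_\ell\times S$ matrices with entries $u_j^{s;\ell}$ and $v_{(s,\ell,j)}$.

## 2. Approximate stationary points of the relative margin.

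This section does not involve the algorithm. Split $z(\theta)$ into $e=(f,w^L)$ and the vector $\zeta$ of all remaining coordinates. Put $\widehat e=e/\|e\|$ and $\Gamma_s=y_sf_s/\|e\|$, so that $\Gamma=\min_s\Gamma_s$. The map $z(\cdot)$ is semialgebraic, locally Lipschitz, and directionally differentiable. For $\lambda$ in the unit simplex of $\mathbb R^S$,

$$\|e\|\sum_s\lambda_s\Gamma_s'(\theta;d)=\langle G,e'(\theta;d)\rangle,\qquad G=\big((\lambda_sy_s)_s,\,0\big)-\Big(\sum_s\lambda_s\Gamma_s\Big)\widehat e.\tag{2.1}$$

**DEFINITION 2.1.** *For $t\in(0,1)$, the point $\theta$ is $t$-stationary if there is $\lambda$ in the unit simplex such that*

(A1) *$\|e\|\ge1/t$ and $\|\zeta\|\le t\|e\|$;*

(A2) *$\lambda_s=0$ whenever $\Gamma_s(\theta)>\Gamma(\theta)+t^2$;*

(A3) *$\langle G,e'(\theta;d)\rangle\le t\|z'(\theta;d)\|$ for every direction $d$.*

With $t=0$, (A2) and (A3) would give $\Gamma'(\theta;d)\le0$ for all $d$, which is d-stationarity for maximizing $\Gamma$. Condition (A1) places the point near infinity, with $e$ dominant.

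We use the following facts about semialgebraic sets and maps [1, 6].

- They are closed under first-order definitions, and a semialgebraic family of nonempty sets has a semialgebraic selection.
- They admit $C^1$ cell decompositions, and the number of connected components is uniformly bounded in a semialgebraic family.
- A semialgebraic function $a(t)$ has a convergent Puiseux expansion as $t\downarrow0$. Hence it is polynomially bounded and $|\dot a|=O(|a|/t)$. If $a$ is bounded, it has a limit and $\dot a=O(t^{\alpha-1})$ for some $\alpha>0$.

Part (a) below is in the spirit of the Sard theorem at infinity of Kurdyka, Orro, and Simon [13]. To make it uniform in the widths we compress each layer to $O(S^2)$ neurons. A bound of that order appears in [9] for local minimizers with weight decay.

**THEOREM 2.2.** *There is a nonempty finite set $\mathcal V$, depending only on the data, $L$, and the activations, such that the following hold for every fixed choice of widths.*

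(a) *If $\theta_n$ is $t_n$-stationary, $t_n\to0$, and $\Gamma(\theta_n)\to\gamma$, then $\gamma\in\mathcal V$.*

(b) *There are $C>0$ and $\alpha\in(0,1]$ such that, for small $t$, every $t$-stationary $\theta$ satisfies $\operatorname{dist}(\Gamma(\theta),\mathcal V)\le Ct^{1+\alpha}$.*

*Proof.* We first reduce to bounded widths, then prove finiteness for fixed widths, and finally derive the estimate.

*Step 1.* For a displacement $dz$, write $dV^\ell=dW^\ell U^{\ell-1}+W^\ell dU^{\ell-1}+dw^\ell\mathbf 1^T$, with $dU^0=0$. Let $T(\theta)$ be the linear space of those $dz$ that satisfy, entry by entry,

- $dU^\ell=\sigma_\ell'(V^\ell)\,dV^\ell$ where $V^\ell$ is not at a breakpoint of $\sigma_\ell$;
- $dU^\ell=dV^\ell=0$ where it is.

Call $\theta$ *$t$-critical* if, for some $\lambda$, conditions (A1) and (A2) hold and $\langle G,de\rangle\le t\|dz\|$ on $T(\theta)$. Every $dz\in T(\theta)$ equals $z'(\theta;d\theta)$, so $t$-stationary points are $t$-critical.

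By linear algebra, the inequality on $T(\theta)$ is equivalent to the existence of $N_\ell\times S$ matrices $\Lambda^\ell,\Xi^\ell$ with two properties. First, $\Lambda^\ell=\sigma_\ell'(V^\ell)\Xi^\ell$ entrywise away from breakpoints. Second, the functional

$$dz\mapsto\langle G,de\rangle+\sum_\ell\big(\langle\Lambda^\ell,dV^\ell\rangle-\langle\Xi^\ell,dU^\ell\rangle\big)$$

has norm at most $t$ on the whole space. Its $e$-block involves only $G,\Lambda^L,\Xi^L$, and its other blocks are

$$\Lambda^\ell(U^{\ell-1})^T\ \ (\ell\le L),\qquad \Lambda^\ell\mathbf 1\ \ (\ell<L),\qquad (W^{\ell+1})^T\Lambda^{\ell+1}-\Xi^\ell\ \ (\ell<L).\tag{2.2}$$

For $\ell\ge2$, let $P$ and $Q$ be the orthogonal projectors onto the column spaces of $U^{\ell-1}$ and $\Lambda^\ell$. Replace $W^\ell$ by $W^\ell-(I-Q)W^\ell(I-P)$. This preserves $W^\ell U^{\ell-1}$ and $(W^\ell)^T\Lambda^\ell$ and does not increase $\|W^\ell\|$. The new matrix has rank at most $2S$.

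Now fix a hidden layer $\ell$, and attach to its $j$th neuron the pair

$$\big(W^{\ell+1}_{\bullet j}U^\ell_{j\bullet},\ (W^\ell_{j\bullet})^T\Lambda^\ell_{j\bullet}\big),$$

omitting the second entry if $\ell=1$. By the rank bound, these pairs span a space of dimension at most $4S^2$. Apply Carathéodory's theorem to their average. It gives coefficients $c_j\in[0,N_\ell]$, at most $4S^2+1$ of them nonzero, whose weighted sum of the pairs equals the unweighted sum.

Multiply $W^{\ell+1}_{\bullet j}$, $\Lambda^\ell_{j\bullet}$, and $\Xi^\ell_{j\bullet}$ by $c_j$, and delete the neurons with $c_j=0$. This preserves $V^{\ell+1}$, and also $(W^\ell)^T\Lambda^\ell$ if $\ell\ge2$. No rank increases. Each surviving entry of $\zeta$ or of (2.2) is unchanged or multiplied by some $c_j$.

Treating the hidden layers in turn, we obtain, for $t<N^{-L}$, an $N^Lt$-critical point with the same $e$ and with all widths at most $4S^2+1$.

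*Step 2.* For fixed widths, let $\mathcal W$ be the set of $\gamma$ such that, for every $t\in(0,1)$, some $t$-critical $\theta$ has $|\Gamma(\theta)-\gamma|\le t$. We claim that this semialgebraic set is finite.

Otherwise it contains an interval, and we can select $(\theta,\lambda)$ semialgebraically as a function of $(\gamma,t)$. By cell decomposition there are $t_0>0$ and a compact interval $I$ of positive length such that, on $I\times(0,t_0)$:

- $z$ is $C^1$;
- the support of $\lambda$ is constant;
- each $v_i$ stays at one breakpoint or inside one open piece.

In particular, $\pm\partial_\gamma z\in T(\theta)$. Moreover, there is an integer $k$ such that, for small $t$, we have $\|z\|\le t^{-k}$ on $I$, and each coordinate $z_a$ and each $\Gamma_s-\gamma$ has at most $k$ intervals of monotonicity in $\gamma$.

Since $1+|z_a|\le2\|e\|$ by (A1), criticality and (2.1) give

$$\int_I\Big|\sum_s\lambda_s\partial_\gamma\Gamma_s\Big|\,d\gamma\le2t\sum_a\int_I\frac{|\partial_\gamma z_a|}{1+|z_a|}\,d\gamma=O\big(t\log(1/t)\big).$$

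For $s$ in the support of $\lambda$ we have $|\Gamma_s-\gamma|\le2t$, so $\int_I|\partial_\gamma\Gamma_s-1|\,d\gamma\le4kt$. Since $\sum_s\lambda_s=1$, the two estimates give $|I|=O(t\log(1/t))$. Letting $t\downarrow0$ yields a contradiction.

Let $\mathcal V$ consist of $S^{-1/2}$ and the sets $\mathcal W$ of the finitely many architectures with widths at most $4S^2+1$. Step 1 now gives (a).

*Step 3.* Let $\phi(t)$ be the supremum of $\operatorname{dist}(\Gamma(\theta),\mathcal V)$ over $t$-stationary points, or zero if there are none. This function is bounded and semialgebraic. Unless it vanishes near zero, select a semialgebraic curve $(\theta(t),\lambda(t))$ that attains at least $\phi(t)/2$. For small $t$, the curve $z(\theta(t))$ is $C^1$ and the support of $\lambda(t)$ is constant. By (a), $\Gamma(\theta(t))$ tends to an element of $\mathcal V$.

Let $X$ be the direction that scales the output layer $(W^L,w^L)$, and put $a=\langle\widehat e,\dot e\rangle/\|e\|=O(1/t)$. Since $\sigma_L$ is the identity, the derivatives of $z$ in the directions $\pm(\dot\theta-aX)$ are opposite vectors. Their $e$-part has norm $\|e\|\,\|d\widehat e/dt\|$. By (A1), their $\zeta$-part has norm at most

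$$\|\dot\zeta\|+|a|\|W^L\|=O(\|\zeta\|/t)=O(\|e\|).$$

Hence (A3) gives, for some $\alpha\in(0,1]$,

$$\Big|\sum_s\lambda_s\frac{d\Gamma_s}{dt}\Big|\le t\Big(\Big\|\frac{d\widehat e}{dt}\Big\|+O(1)\Big)=O(t^\alpha).$$

On the support of $\lambda$ we have $0\le\Gamma_s-\Gamma\le t^2$, so $d(\Gamma_s-\Gamma)/dt=O(t)$. Thus $d\Gamma/dt=O(t^\alpha)$, and integrating from zero gives $\phi(t)=O(t^{1+\alpha})$. ∎

### 2.1. Specialization to linear networks.

For linear networks, approximate stationarity determines the limit. Let $\mathcal A\subseteq\mathbb R^S$ be the space of vectors $(a(x^s))_s$ with $a$ an affine function.

**PROPOSITION 2.3.** *Suppose all activations are the identity and both labels occur. Let $\theta_n$ be $t_n$-stationary with $t_n\to0$ and $\widehat e(\theta_n)\to(\widehat f,\widehat w)$, where $\gamma=\min_sy_s\widehat f_s>0$. Then $\widehat w=0$, and $\widehat f/\gamma$ is the unique solution of*

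$$\underset{f\in\mathcal A}{\text{minimize}}\ \ \|f\|^2\quad\text{subject to}\quad y_sf_s\ge1,\quad s=1,\dots,S.\tag{2.3}$$

*Proof.* Along a subsequence, the multipliers converge to some $\lambda$ supported on $\{s:y_s\widehat f_s=\gamma\}$. Then $G\to(g,-\gamma\widehat w)$, where $g_s=\lambda_sy_s-\gamma\widehat f_s$.

Number the samples so that $y_1=1$ and $y_2=-1$. Given an affine function $a$, perturb the first layer by the affine map $x\mapsto a(x)(u^{1;1}-u^{2;1})$. The derivative of $u^{s;\ell}$ is then $a(x^s)(u^{1;\ell}-u^{2;\ell})$ for every $\ell\ge1$, so $\|z'\|=O(\|e\|)$. Dividing (A3) by $\|e\|$ and passing to the limit gives

$$(\widehat f_1-\widehat f_2)\sum_sg_sa(x^s)\le0.$$

Since $\widehat f_1-\widehat f_2\ge2\gamma$ and $a$ is arbitrary, $g\perp\mathcal A$. This is the KKT condition of (2.3) at $\widehat f/\gamma$. Finally, (A3) in the directions $dw^L=\pm1$ gives $\gamma\widehat w=\sum_sg_s=0$. ∎

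## 3. The majorization-minimization algorithm at infinity.

We first restate the algorithm of [5, section 3] in a compact form. Write $\sigma_\ell=\max_kA_k-\max_kB_k$, where the affine functions $A_k,B_k$ have slopes $a_k,b_k$. The output layer has the single pieces $A(t)=t$ and $B=0$. Given $z^\nu$, let $\Delta$ denote displacement from $z^\nu$, and put

$$\bar v_i=v_i(z)-\tfrac12\Delta W_j^\ell\Delta u^{s;\ell-1},\qquad \kappa_i=\tfrac14\big(\|\Delta W_j^\ell\|^2+\|\Delta u^{s;\ell-1}\|^2\big).$$

The convex upper bound and concave lower bound for $v_i$ used in [5] are $\bar v_i+\kappa_i$ and $\bar v_i-\kappa_i$. A pair $(k_1,k_2)$ is *admissible* for $i$ if $A_{k_1}$ and $B_{k_2}$ are within $\varepsilon$ of their respective maxima at $v_i(z^\nu)$. The corresponding majorant $M_i(z)$ of $|r_i(z)|$ is the largest, over all $k$, of the quantities

$$u_j^{s;\ell}-A_{k_1}(\bar v_i)+B_k(\bar v_i)+(|a_{k_1}|+|b_k|)\kappa_i,$$
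$$A_k(\bar v_i)-B_{k_2}(\bar v_i)-u_j^{s;\ell}+(|a_k|+|b_{k_2}|)\kappa_i.$$

> **Algorithm MM** [5]. Fix $\rho,\delta,\varepsilon>0$ and put $\beta=\delta S$. Start from $z^0=z(\theta^0)$ and $m^0=0$. Let $(z^{\nu+1},m^{\nu+1})$ minimize
> $$J_\nu(z,m)=F(u^L)+\rho\sum_im_i+\frac\beta2\big(\|z-z^\nu\|^2+\|m-m^\nu\|^2\big)$$
> subject to $m_i\ge M_i(z)$ for all $i$, where the minimum is also taken over all admissible choices of pairs.

Until further notice, constants depend only on the data, $L$, the activations with their chosen representations, and $\rho,\delta,\varepsilon$. In particular, *they do not depend on the widths*. Since $|v_i-\bar v_i|\le\kappa_i$, the majorants have the following properties, for some constant $\varepsilon_0>0$.

(M1) $M_i(z)\ge|r_i(z)|$.

(M2) If $|v_i(z)-v_i(z^\nu)|\le\varepsilon_0$, the pieces that are maximal at $v_i(z)$ are admissible, and they give $M_i(z)\le|r_i(z)|+C\kappa_i$.

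(M3) In the output layer, $M_i(z)=|u^{s;L}-\bar v_i|+\kappa_i$.

Property (M3) adds curvature in $W^L$. To account for it, let $\chi=(1+\rho/(2\delta))^{1/2}$ and $h=(u^L,w^L,\chi W^L)$. Let $\xi$ collect the weights, biases, and activations of the hidden layers. Define

$$\|z\|_\chi^2=\|h\|^2+\|\xi\|^2,\qquad Z(\theta)=N+\|z(\theta)\|_\chi,\qquad E(\theta)=\sum_s\exp(-y_sf_s(\theta)).$$

**THEOREM 3.1.** *There is a constant $p$, independent of the widths, with the following property. Suppose that at one iteration $\nu=\nu_0$,*

$$E(\theta^\nu)\le Z(\theta^\nu)^{-p}\quad\text{and}\quad\|m^\nu\|_1\le E(\theta^\nu)^{7/4}.\tag{3.1}$$

*Then:*

(a) *$E(\theta^\nu)\asymp1/\nu$, $\|r(z^\nu)\|_1=O(\nu^{-2})$, and $z^\nu-z(\theta^\nu)\to0$.*

(b) *$\zeta(\theta^\nu)/\log\nu\to0$, and $e(\theta^\nu)/\log\nu$ converges to some $\bar e=(\bar f,\bar w)$ with $\min_sy_s\bar f_s=1$.*

(c) *There are $t_n\to0$ and $t_n$-stationary points $\theta_n$ with $\widehat e(\theta_n)\to\bar e/\|\bar e\|$. In particular, $\lim\Gamma(\theta^\nu)=1/\|\bar e\|\in\mathcal V$.*

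Condition (3.1) plays the role of the separability conditions in [2, 15]. It holds at $\nu=0$ for any network that classifies the data correctly, once its output layer is multiplied by a large enough factor. Section 4 verifies it for random initial points. The proof occupies the rest of this section.

### 3.1. An almost monotone margin.

A subscript $\nu$ refers to the forward pass at $\theta^\nu$. Thus $z_\nu=z(\theta^\nu)$, which generally differs from the iterate $z^\nu$. We omit the subscript when convenient and put

$$q=-\log E,\qquad \eta=E/\beta,\qquad \widehat h=h/\|h\|,\qquad\gamma=q/\|h\|,$$
$$\lambda_s=\exp(q-y_sf_s),\qquad \pi=\big((\lambda_sy_s)_s,0,0\big),\qquad \mu=\pi-\gamma\widehat h.$$

As a function of $h$, $q$ has gradient $\pi$ and bounded Hessian. Also,

$$\min_sy_sf_s-\log S\le q\le\min_sy_sf_s\le\langle\pi,h\rangle.$$

Hence $\gamma\le S^{-1/2}$ and $\langle\mu,\widehat h\rangle\ge0$. From now on $\Delta h=h_{\nu+1}-h_\nu$, and similarly for $\xi$, $z$, and $q$. Let

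$$D^2=\|\Delta h-\eta\gamma\widehat h\|^2+\|\Delta\xi\|^2.$$

**LEMMA 3.2.** *If $p$ is large and (3.1) holds at $\nu$, then $\|\Delta z\|_\chi\le CE$ and $\|m^{\nu+1}\|_1\le CE^2$. Moreover, whenever $\|z(\theta)-z_\nu\|_\chi\le2\eta$,*

$$\eta\langle\mu,\Delta h\rangle-\tfrac12D^2+E^{5/2}\ \ge\ \eta\langle\mu,h(\theta)-h_\nu\rangle-\tfrac12\|h(\theta)-h_\nu-\eta\gamma\widehat h\|^2-CN\|\xi(\theta)-\xi_\nu\|^2.\tag{3.2}$$

*Proof.* Write $O^*(a)$ for a quantity bounded by $Z^ka$, with $k$ independent of $p$ and of the widths. Since $Z\ge N\ge2$, this absorbs constants and powers of $N$. For large $p$, each such $Z^k$ is at most $E^{-1/8}$.

Propagating residuals through the layers gives

$$\|(\theta,u)-z(\theta)\|=O^*(\|r(\theta,u)\|_1)\qquad\text{if }\|\theta\|\le2Z.\tag{3.3}$$

By (M1), therefore, $\|z^\nu-z_\nu\|=O^*(E^{7/4})$.

Given $\theta$ as in the statement, form a trial point $z$ from $z(\theta)$ by replacing each output with the corresponding $\bar v_i$. This changes the outputs by $O(E^2)$. All $v_i$ move by $O^*(E)$, so (M2) applies. Take $m=M(z)$, for which $\|m\|_1=O^*(E^2)$.

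The hidden $\kappa_i$ sum to at most $CN\|\xi(\theta)-\xi^\nu\|^2$. The output $\kappa_i$ sum to $\frac S4\|W^L-W^{\nu;L}\|^2$ plus a term of the same kind. By the choice of $\chi$,

$$J_\nu(z^{\nu+1},m^{\nu+1})\le F(f(\theta))+\tfrac\beta2\|h(\theta)-h_\nu\|^2+CN\|\xi(\theta)-\xi_\nu\|^2+O^*(E^{11/4}).\tag{3.4}$$

Take $\theta=\theta^\nu$, and use the convexity of $F$ with $\|\nabla F(f_\nu)\|\le E$. This gives

$$\tfrac\beta2\|z^{\nu+1}-z^\nu\|^2+\rho\|m^{\nu+1}\|_1\le E\|z^{\nu+1}-z^\nu\|+E^2.$$

Together with (3.3), this proves the first two bounds and shows that $\|z^{\nu+1}-z_{\nu+1}\|=O^*(E^2)$. By (M1) and (M3),

$$J_\nu(z^{\nu+1},m^{\nu+1})\ge F(u^{\nu+1;L})+\tfrac\beta2\|z^{\nu+1}-z^\nu\|_\chi^2\ge F(f_{\nu+1})+\tfrac\beta2\|\Delta z\|_\chi^2-O^*(E^{11/4}).$$

For $\|f-f_\nu\|\le CE$ we have

$$F(f)=F(f_\nu)-E\sum_s\lambda_sy_s(f-f_\nu)_s+O(E^3).$$

Insert this expansion into the lower bound and into (3.4), and divide by $\beta$. Then (3.2) follows from the identity

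$$\eta\langle\pi,a\rangle-\tfrac12\|a\|^2=\eta\langle\mu,a\rangle-\tfrac12\|a-\eta\gamma\widehat h\|^2+\tfrac12\eta^2\gamma^2.\qquad∎$$

Let $\theta^\circ$ be $\theta^\nu$ with its output layer multiplied by $1+\eta\gamma/\|h\|$. Then $h(\theta^\circ)=h_\nu+\eta\gamma\widehat h$ and $\xi(\theta^\circ)=\xi_\nu$, so the right side of (3.2) is nonnegative at $\theta^\circ$. We may therefore define $\vartheta_\nu\ge0$ by

$$\vartheta^2\eta^2=\eta\langle\mu,\Delta h\rangle+E^{5/2}\ \ge\ \tfrac12D^2.\tag{3.5}$$

**LEMMA 3.3.** *If $p$ is large and (3.1) holds at $\nu_0$, then it holds for all $\nu\ge\nu_0$, and*

$$\gamma_{\nu+1}-\gamma_\nu\ge\frac{\vartheta_\nu^2\eta_\nu}{\|h_{\nu+1}\|}-CE_\nu^{3/2}.\tag{3.6}$$

*The sequence $\gamma_\nu$ has a limit $\gamma_\infty\ge\gamma_{\nu_0}-CE_{\nu_0}^{1/4}>0$, and $q_\nu-\log\nu$ is bounded.*

*Proof.* Suppose (3.1) holds at $\nu$. Taylor expansion gives

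$$\Delta q=\langle\pi,\Delta h\rangle+O(E^2),\qquad \|h_{\nu+1}\|-\|h_\nu\|=\langle\widehat h,\Delta h\rangle+O(E^2).$$

Thus $\|h_{\nu+1}\|(\gamma_{\nu+1}-\gamma_\nu)=\langle\mu,\Delta h\rangle+O(E^2)$, which yields (3.6).

Expanding $D^2$ in (3.5) gives

$$\eta\langle\pi,\Delta h\rangle\ge\tfrac12\|\Delta z\|_\chi^2+\tfrac12\eta^2\gamma^2-E^{5/2}.$$

Since $\gamma\ge1/Z\ge E^{1/p}$, for large $p$ we obtain $\eta\Delta q\ge\frac12\|\Delta z\|_\chi^2+\frac14\eta^2\gamma^2$. Consequently,

$$\Delta q\ge\tfrac14\eta\gamma^2\ge E^{5/4},\qquad \Delta q\ge\tfrac12\gamma\|\Delta z\|_\chi.\tag{3.7}$$

We have $Z\ge q\ge p\log Z\ge p\log 2$, so $q\ge2p$ for large $p$. Therefore

$$\log Z_{\nu+1}-\log Z_\nu\le\frac{\|\Delta z\|_\chi}{\|h\|}\le\frac{2\Delta q}{q}\le\frac{\Delta q}{p}.$$

This propagates the first inequality of (3.1). The second follows from $\|m^{\nu+1}\|_1\le CE_\nu^2$ and $\Delta q\le CE_\nu\le1$.

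By (3.7), $q_\nu\to\infty$ and

$$\sum_{\nu\ge\nu_0}E_\nu^{3/2}\le\sum_{\nu\ge\nu_0}\exp(-q_\nu/4)\Delta q_\nu\le CE_{\nu_0}^{1/4}.$$

So the bounded sequence $\gamma_\nu$ converges by (3.6), and $\gamma_\nu\ge\gamma_{\nu_0}-CE_{\nu_0}^{1/4}\ge\gamma_{\nu_0}/2$. It follows that $\Delta q_\nu\asymp E_\nu$. The increments of $\exp(q_\nu)$ thus lie between two positive numbers, which proves the last claim. ∎

### 3.2. Convergence of the normalized iterates.

In this subsection only, constants may depend on the widths and on the particular run. By Lemma 3.3, $\|h_\nu\|/\log\nu\to1/\gamma_\infty$. For large $\nu$, define

$$x_\nu=\|\xi_\nu\|/\log\nu,\qquad t_\nu=\vartheta_\nu+x_\nu+(\log\nu)^{-1/4}.$$

**LEMMA 3.4.** *Whenever $t_\nu$ is small enough, there is a $Ct_\nu$-stationary point $\widetilde\theta$ with $\|z(\widetilde\theta)-z_\nu\|_\chi\le2\eta_\nu$ and $|\Gamma(\widetilde\theta)-\gamma_\nu|\le Ct_\nu^2$.*

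*Proof.* Write $t=t_\nu$ and $R(\theta)=\|z(\theta)-z(\theta^\circ)\|_\chi$. On the compact set $\{R\le\eta\}$, (3.2) and (3.5) give

$$\eta\langle\mu,h(\theta)-h(\theta^\circ)\rangle\le\vartheta^2\eta^2+C_0R(\theta)^2$$

for some $C_0\ge1$. Let $\widetilde\theta$ maximize $\eta\langle\mu,h(\theta)-h(\theta^\circ)\rangle-2C_0R(\theta)^2$ on this set. The maximum is nonnegative, so $R(\widetilde\theta)\le\vartheta\eta<\eta$. Thus $\widetilde\theta$ is an unconstrained local maximizer, and

$$\langle\mu,h'(\widetilde\theta;d)\rangle\le Ct\|z'(\widetilde\theta;d)\|\quad\text{for all }d.\tag{3.8}$$

Choose the direction $d$ that scales $(W^{L-1},w^{L-1})$ up and $W^L$ down at the same rate. By the homogeneity of $\sigma_{L-1}$, it leaves $f$ unchanged. Hence (3.8) reads

$$\frac{\gamma\chi^2\langle W^{\nu;L},\widetilde W^L\rangle}{\|h_\nu\|}\le Ct\big(\|\widetilde W^L\|+\|\xi(\widetilde\theta)\|\big).$$

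For $a=\|\widetilde W^L\|/\log\nu$ this implies $a^2\le Ct(a+t)$, so $a\le Ct$. Since $\log\nu\ge t^{-4}$, we conclude that

$$\|\zeta(\widetilde\theta)\|\le Ct\log\nu,\qquad\|e(\widetilde\theta)\|=(1+O(t^2))\|h_\nu\|.$$

This proves (A1). Because $\min_sy_sf_s(\widetilde\theta)=q_\nu+O(1)$, it also proves the estimate on $\Gamma(\widetilde\theta)$.

If $\Gamma_s(\widetilde\theta)>\Gamma(\widetilde\theta)+t^2$, then $\lambda_s\le C\exp(-t^2\|e(\widetilde\theta)\|)=O(t)$. Set these $\lambda_s$ to zero and renormalize, so that (A2) holds. The resulting vector $G$ of (2.1) satisfies $\|\mu-(G,0)\|=O(t)$. Hence (3.8) gives (A3). ∎

*Proof of Theorem 3.1.* Part (a) follows from Lemmas 3.2 and 3.3. For its last claim, (3.3) gives $\|z^\nu-z_\nu\|\le E_\nu^{13/8}$.

For (b) and (c), put

$$\tau_\nu=1-\frac{\log\nu}{\log(\nu+1)}\asymp\frac1{\nu\log\nu}\asymp\frac{\eta_\nu}{\|h_\nu\|},\qquad Y_\nu=\sum_{k\ge\nu}t_k^2\tau_k.$$

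We bound the three contributions to $Y_\nu$. First, summing (3.6) gives

$$\sum_{k\ge\nu}\vartheta_k^2\tau_k\le C\big(|\gamma_\infty-\gamma_\nu|+\nu^{-1/2}\big).$$

Second, (3.5) gives

$$x_{\nu+1}\le(1-\tau_\nu)x_\nu+C\vartheta_\nu\tau_\nu,\qquad\|\widehat h_{\nu+1}-\widehat h_\nu\|\le\frac{2D}{\|h_\nu\|}\le C\vartheta_\nu\tau_\nu.\tag{3.9}$$

By convexity of the square, $x_\nu^2\tau_\nu\le x_\nu^2-x_{\nu+1}^2+C\vartheta_\nu^2\tau_\nu$, and the differences telescope. Third, $\sum_{k\ge\nu}(\log k)^{-1/2}\tau_k\le C(\log\nu)^{-1/2}$. Altogether,

$$Y_\nu\le C\big(|\gamma_\infty-\gamma_\nu|+t_\nu^2\big)<\infty.\tag{3.10}$$

Since $\sum\tau_\nu=\infty$, a subsequence of $t_\nu$ tends to zero. Lemma 3.4 and Theorem 2.2(a) then give $\gamma_\infty\in\mathcal V$.

If $\nu$ is large and $t_\nu$ is below a small fixed threshold, then $\gamma_\infty$ is the element of $\mathcal V$ nearest to $\Gamma(\widetilde\theta)$. Theorem 2.2(b), Lemma 3.4, and (3.10) yield

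$$Y_\nu\le Ct_\nu^{1+\alpha}.$$

Above the threshold this inequality also holds, because $Y_\nu$ is bounded. Therefore

$$t_\nu\tau_\nu=\frac{Y_\nu-Y_{\nu+1}}{t_\nu}\le C\int_{Y_{\nu+1}}^{Y_\nu}a^{-1/(1+\alpha)}\,da,$$

and so $\sum t_\nu\tau_\nu<\infty$.

By (3.9), both $\widehat h_\nu$ and $x_\nu$ converge. Along the subsequence on which $t_\nu\to0$, Lemma 3.4 shows that $x_\nu$ and the $W^L$-component of $\widehat h_\nu$ tend to zero. They therefore tend to zero along the whole sequence. Since $\|h_\nu\|/\log\nu\to1/\gamma_\infty$ and $q_\nu/\log\nu\to1$, part (b) follows, with $\|\bar e\|=1/\gamma_\infty$. The points $\widetilde\theta$ along the same subsequence give (c). ∎

## 4. Global optimality from wide initial points.

We now remove assumption (3.1) and identify the limit. The next theorem assumes only that the initial features of the last hidden layer are large and linearly independent, and that the other initial quantities are of moderate size. The initial network need not classify anything correctly. The first phase of its proof is of the "lazy training" type [4].

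**THEOREM 4.1.** *For every $B\ge1$ there is $n_0$, independent of the widths, with the following property. Put $K=\prod_{\ell=2}^{L-1}(2+\|W^{0;\ell}\|_2)$. Suppose that for some $n\ge n_0$,*

$$(U^{0;L-1})^TU^{0;L-1}\succeq nI_S,\qquad\|h(\theta^0)\|\le B,\qquad NK^2+\|z^0\|\le Bn.\tag{4.1}$$

*Then the conclusions of Theorem 3.1 hold with $\bar e=(y,0)$. In particular,*

$$\lim_{\nu\to\infty}\frac{f_s(\theta^\nu)}{\log\nu}=y_s,\qquad s=1,\dots,S.$$

*Proof.* Steps 1 and 2 show that, up to iteration $\nu_*=\lceil n^{p+1}\rceil$, the outputs follow the proximal point method for $F$ on $\mathbb R^S$. Step 3 applies the results of sections 2 and 3 at $\nu_*$. Constants may depend on $B$, but not on $n$ or the widths.

Let $\widehat f^\nu$ minimize $F(f)+\frac\beta2\|f-u^{\nu;L}\|^2$, and let $\Phi_\nu$ be the minimum value. Then $y_s\widehat f_s^\nu=\mathcal T(y_su^{\nu;s;L})$, where the increasing function $\mathcal T$ is defined by

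$$\mathcal T(a)=a+\frac1{\beta(1+\exp\mathcal T(a))}.$$

Put $\nu_1=\max(1,4\beta)$. Choose $A_0\ge B+\log\nu_1$ so large that $\exp(-A_0)\le\beta/4$ and $4\beta\exp(2-A_0)\le1$. The defining equation then gives, for $j\ge\nu_1$,

$$\mathcal T(\log j+A_0)\le\log j+A_0+\frac1{4j},\qquad \mathcal T(\log j-A_0)\ge\log j-A_0+\frac2j.\tag{4.2}$$

Let $\check z$ denote $z$ without its component $u^L$. Put $d_0=0$ and

$$d_{\nu+1}=\|m^{\nu+1}\|_1+\frac\beta{2\rho}\Big(\|u^{\nu+1;L}-\widehat f^\nu\|^2+\|\check z^{\nu+1}-\check z^\nu\|^2\Big).$$

By strong convexity,

$$J_\nu(z^{\nu+1},m^{\nu+1})\ge\Phi_\nu+\rho d_{\nu+1}.\tag{4.3}$$

For constants $A_1,A_2$ chosen below and $n$ large, we prove by induction on $\nu\le\nu_*$ that

$$\big|y_su^{\nu;s;L}-\log(\nu+\nu_1)\big|\le A_0,\qquad nd_\nu\le\min\Big(A_1,\frac{A_2}{(\nu+\nu_1)^2}\Big).\tag{4.4}$$

This holds at $\nu=0$. Assume it holds up to $\nu$. Then, for large $n$,

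$$\|\check z^\nu-\check z^0\|\le C\sum_{k\le\nu}\sqrt{d_k}=O(n^{-1/2}\log n)\le1.\tag{4.5}$$

*Step 1.* We construct a trial point for the $\nu$th subproblem. Write $d=d_\nu$ and $g=\|\widehat f^\nu-u^{\nu;L}\|$, and fix $\omega\in(0,1]$. Keep all biases and hidden weights. Layer by layer, choose hidden activations $\widetilde U^\ell$ so that each hidden residual is multiplied by $1-\omega$.

By (4.5), the hidden activations and preactivations change in norm by at most $CK\omega d=O(n^{-1/2})$. So (M2) applies to the hidden layers. Also, the matrix $\bar U=\frac12(U^{\nu;L-1}+\widetilde U^{L-1})$ has rank $S$ and smallest singular value at least $\sqrt n/2$.

Set the outputs to $\widehat f^\nu$, and change $W^L$ by the least-norm solution of

$$\Delta W^L\,\bar U=(\widehat f^\nu)^T-W^{\nu;L}\widetilde U^{L-1}-w^{\nu;L}\mathbf 1^T.$$

This makes each output equal to its $\bar v_i$. The right side has norm at most $g+CKd$, so $\|\Delta W^L\|^2\le C(g^2/n+d^2)$.

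Put $\Omega=n\omega^2d^2+d^2+g^2/n$, which is at most $1$ for large $n$. Since $NK^2\le Bn$, we have $\sum_i\kappa_i\le C\Omega$. Thus $m=M(z)$ satisfies $\|m\|_1\le(1-\omega)d+C\Omega$, and the proximal terms in $m$ and $\check z$ are at most $C\Omega$. Comparing the value of this trial point with (4.3) gives

$$d_{\nu+1}\le(1-\omega)d+C_1\big(n\omega^2d^2+d^2+g^2/n\big).\tag{4.6}$$

For $n$ large, $C_1$ does not depend on $A_1$, $A_2$, or $\omega$.

*Step 2.* By (4.4), $g\le C_2/(\nu+\nu_1)$ with $C_2=\sqrt S\exp(A_0)/\beta$. Choose

$$A_1=2C_1C_2^2,\qquad \omega=\min\big(1,1/(4C_1A_1)\big).$$

For $n\ge4C_1A_1/\omega$, inequality (4.6) becomes

$$nd_{\nu+1}\le(1-\omega/2)\,nd_\nu+\frac{C_1C_2^2}{(\nu+\nu_1)^2}.$$

The same inequality holds at all earlier iterations. Iterating from $d_0=0$ gives the second part of (4.4) at $\nu+1$, with $A_2$ depending only on $\omega,C_1,C_2$.

For large $n$ it follows that $\|u^{\nu+1;L}-\widehat f^\nu\|\le1/(4j)$, where $j=\nu+\nu_1$. Combine this with (4.2), the monotonicity of $\mathcal T$, and the bounds $1/(2j)\le\log(1+1/j)\le1/j$. This gives the first part of (4.4) at $\nu+1$ and completes the induction.

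*Step 3.* At $\nu=\nu_*$ we have $\|z^\nu-z(\theta^\nu)\|\le CKd_\nu\le1$. Hence (4.1), (4.4), and (4.5) give

$$y_sf_s(\theta^\nu)=\log\nu+O(1),\qquad \|h_\nu\|=\sqrt S\log\nu+O(1),$$
$$E_\nu\asymp n^{-p-1},\qquad Z_\nu\le Cn,\qquad\|m^\nu\|_1\le C\nu^{-2}.$$

So (3.1) holds at $\nu_*$ for large $n$, and $\gamma_{\nu_*}=S^{-1/2}-O(1/\log n)$. By Lemma 3.3 and Theorem 3.1,

$$S^{-1/2}-O(1/\log n)\le\gamma_\infty\le S^{-1/2},\qquad\gamma_\infty=1/\|\bar e\|\in\mathcal V.$$

The set $\mathcal V$ is finite and independent of the widths. For large $n$ this forces $\gamma_\infty=S^{-1/2}$. Thus $\|\bar f\|^2+\bar w^2=S$ while every $y_s\bar f_s\ge1$, and so $\bar e=(y,0)$. ∎

Theorem 4.1 already applies when the last hidden layer has only $S$ neurons. Take any network with $\operatorname{rank}U^{L-1}=S$, set its output layer to zero, and multiply $(W^{L-1},w^{L-1})$ by a large factor $a$. Then (4.1) holds with $n\asymp a^2$ and a fixed $B$. The theorem also covers the Gaussian weight scaling of [8].

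**COROLLARY 4.2.** *Let the inputs be distinct and the labels arbitrary, and fix $L\ge2$ and $\rho,\delta,\varepsilon>0$. Let every hidden layer have width $H$ and activation $\sigma(t)=\max(t,at)$, where $0\le a<1$. Draw the entries of $W^{0;\ell}$ from $\mathcal N(0,2/N_{\ell-1})$ and those of $w^{0;1}$ from $\mathcal N(0,1)$, all independently, and set the other biases to zero. Then, with probability tending to one as $H\to\infty$, Algorithm MM satisfies $f(\theta^\nu)/\log\nu\to y$.*

*Proof.* The law of large numbers, applied layer by layer, gives $H^{-1}(U^{0;\ell})^TU^{0;\ell}\to\Sigma^\ell$ in probability for $\ell<L$. Here $\Sigma^\ell=\mathbb E[\sigma(v)\sigma(v)^T]$, with $v=(W^{0;1}_1x^s+w_1^{0;1})_s$ for $\ell=1$ and $v\sim\mathcal N(0,2\Sigma^{\ell-1})$ for $\ell\ge2$.

The functions $(W,w)\mapsto\sigma(Wx^s+w)$ are nondifferentiable on distinct hyperplanes. They are therefore linearly independent, and $\Sigma^1\succ0$. If $\Sigma^{\ell-1}\succ0$, then $v$ has full support in $\mathbb R^S$, so $\Sigma^\ell\succ0$. Hence the first condition in (4.1) holds with $n=cH$ for some $c>0$, with probability tending to one.

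An $H\times H$ standard Gaussian matrix has spectral norm $O(\sqrt H)$ with probability tending to one [20, Theorem 4.4.5]. So $K=O(1)$. Also $N=O(H)$, while $\|z^0\|/\sqrt H$ and $\|h(\theta^0)\|$ are bounded in probability. The limiting probability that (4.1) fails can thus be made arbitrarily small by taking $B$ large. ∎

## 5. Comparisons with gradient methods.

For deep linear networks without biases, gradient flow on separable data selects the separator of maximum Euclidean margin [10]. By Theorem 3.1 and Proposition 2.3, Algorithm MM selects the solution of (2.3), whatever the depth, the widths, and the values of $\rho,\delta,\varepsilon$. That solution is unchanged by invertible affine transformations of the inputs.

The two answers can be far apart. For $a>0$, take

$$x^1=(-1,0),\qquad x^2=(1,0),\qquad x^3=(2,a),\qquad y=(-1,1,1).$$

The best Euclidean margin is $1$, attained by the line $x_1=0$. The inputs are affinely independent, so the solution of (2.3) is $y$. On every run that satisfies (3.1), the network function divided by $\log\nu$ therefore converges to $x_1-x_2/a$. This classifier has Euclidean margin less than $a$.

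For nonlinear networks, Corollary 4.2 reaches the limiting direction found for natural gradient flow in [12], without any rank assumption along the trajectory. The network does not stay near its initial point. Indeed, $f\sim y\log\nu$ while $(W^L,w^L)=o(\log\nu)$, so the features $U^{\nu;L-1}$ diverge. After the lazy phase ends, the margins remain asymptotically equal because $\gamma_\nu$ is almost monotone and $\mathcal V$ has a gap below $S^{-1/2}$.

The results have three limitations. The threshold $n_0$ depends on that gap and is not explicit. For nonlinear networks we identify the limit on the training inputs only. Finally, the proof of Lemma 3.4 needs a positively homogeneous activation in the last hidden layer. If that activation is the hard sigmoid, Lemma 3.3 and the first phase of Theorem 4.1 still apply, but under (4.1) they give only the approximate statement $\liminf_\nu\Gamma(\theta^\nu)\ge S^{-1/2}-O(1/\log n)$.
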